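# Link functions of single-index models in simplified vine quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The non-iterative composite quantile regression (NICQR) estimator of Jiang and Yu (2020) fits a single-index model by smoothing a D-vine quantile estimate. We ask which single-index models such a vine can represent. Assume mild smoothness, at least three covariates, nonzero index coefficients, and dependence of the response on the interior covariates of the vine. The link is then strictly monotone, and it is either affine on a subinterval or one of five explicit functions. Up to affine changes, exactly six analytic links occur: $s$, $e^s$, $\log s$, $\log(1+e^s)$, $\log(1-e^s)$ and $\log(e^s-1)$. Only the affine link remains if the covariates are supported on the whole space or on a bounded box. We also study NICQR with Gaussian covariates, analytic errors and a nonconstant link that is bounded and analytic in a strip. If the pilot converges to the partial vine quantile and two covariates contribute unequal nonzero shares of the index variance, NICQR is inconsistent at all signal strengths outside a discrete set.

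**Keywords:** Single-index model; Simplifying assumption; Vine copula; Composite quantile regression.

**2010 MSC:** 62H05; 62G08; 62E10.

## 1. Introduction

In a single-index model, the covariates $\mathbf X=(X_1,\dots,X_p)^\top$ act on the response only through $S=\mathbf X^\top\gamma_0$. The usual form is
$$Y=g_0(S)+\varepsilon, \tag{1.1}$$
where $\varepsilon$ is independent of $\mathbf X$ and has distribution function $F$, density $f$ and quantiles $c_\tau$. We also allow the general form
$$Q_\tau(Y\mid \mathbf X)=q(S,\tau),\qquad 0<\tau<1, \tag{1.2}$$
which covers heteroscedastic errors.

Simplified vine copulas are another way to avoid the curse of dimensionality (Bedford and Cooke, 2002; Nagler and Czado, 2016). Kraus and Czado (2017) used D-vines to obtain conditional quantiles in closed form. Chang and Joe (2019) and Tepegjozova et al. (2022) treated other vines.

Jiang and Yu (2020) combined the two ideas. Building on Christou and Akritas (2016), they estimated $\gamma_0$ by smoothing a D-vine pilot along a candidate index. The proof of their Lemma 2 takes from Rémillard et al. (2017) that the pilot is uniformly root-$n$ consistent, which presupposes a correctly specified copula. This raises the question studied here: *which single-index models are simplified vines?*

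The closest earlier work is Stöber et al. (2013), who continued Hobæk Haff et al. (2010). They showed that the simplified Archimedean copulas form the Clayton family, and they obtained a similar result for normal scale mixtures. We borrow their idea of turning the simplifying assumption into a functional equation. An Archimedean copula is a special case of (1.2) once the covariates are transformed, and there a single generator determines the whole distribution. In our problem, the covariate distribution and the conditional quantile function are separate unknowns.

Dette et al. (2014) showed by examples that common parametric copulas miss nonmonotone regression functions. The obstruction found here also applies to nonparametric pair copulas and to most monotone links. Mroz et al. (2021) proved that simplified copulas are nowhere dense in several topologies, but this does not decide whether a given model is simplified. See Nagler (2025) for a review. We know of no earlier classification of links.

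Under the regularity conditions in the Appendix, our contributions are as follows.

(1) When $Y$ depends on the conditioning variables of the last edge of the vine, we give a necessary and sufficient condition for that edge to be simplified. The condition produces a strictly monotone link.

(2) When $Y$ also depends on the interior covariates, one further edge leaves six analytic links. All six occur in D-vines for every $p\ge3$. Two occur in C-vines.

(3) For Gaussian covariates with unequal variance shares, analytic errors and a bounded analytic link, we show that the error of an ideal nonparametric D-vine pilot does not average out. It makes NICQR inconsistent outside a discrete set of signal strengths.

Section 2 gives the classification, and Section 3 treats NICQR. Section 4 applies the results to two simulation models of Jiang and Yu (2020), and Section 5 concludes. Conditions and proofs are collected in the Appendix.

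## 2. Single-index models as simplified vines

### 2.1. Regression vines

An edge $(A,B;\mathbf D)$ of a regular vine is *simplified* if the conditional copula of $(A,B)$ given $\mathbf D=\mathbf d$ is the same for almost all $\mathbf d$. As usual in vine regression, we consider vines in which $Y$ belongs to the conditioned pair of the last edge. Label the covariates so that this edge is
$$e_1=(Y,X_p;\mathbf V),\qquad \mathbf V=(X_1,\dots,X_{p-1}).$$
For $p\ge3$, the preceding tree has one edge containing $X_p$. We choose the labels so that it is
$$e_2=(X_1,X_p;\mathbf Z),\qquad \mathbf Z=(X_2,\dots,X_{p-1}),$$
and call $\mathbf Z$ the *interior covariates*. The D-vine $Y-X_1-\cdots-X_p$ is already labelled in this way. A C-vine also contains the edge $e_3=(Y,X_1;\mathbf Z)$.

Let $I_v$ be the open interval over which $S$ ranges given $\mathbf V=v$, and let $I=\bigcup_v I_v$. Subscripts on functions of several variables denote partial derivatives where the meaning is clear.

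### 2.2. The last edge

**Theorem 2.1.** Suppose that $p\ge2$, that (1.2) and Conditions **C1–C2** hold, and that $Y$ is not independent of $\mathbf V$. Then $e_1$ is simplified if and only if there are $g\in C^2(I)$ with $g'>0$, a continuous function $\chi\not\equiv0$ and a function $a$ such that
$$q_s(s,\tau)=\chi(\tau)\,g'(s)\,q_\tau(s,\tau) \tag{2.1}$$
and
$$g(S)-a(\mathbf V)\ \text{ is independent of }\ \mathbf V. \tag{2.2}$$

The function $g$ is unique up to an affine map, and we call it the *link*. In model (1.1), $g_0$ is a nonconstant affine function of $g$, so $g_0'$ has no zero.

**Remark 2.1:** On every interval of levels where $\chi\ne0$, (2.1) says that $q(s,\tau)=G\{g(s)+c(\tau)\}$ with $G$ strictly monotone. This is a transformation model, and it is the linear one of Horowitz (1996) when $g$ is affine. A location-scale model satisfies (2.1) only if its location and scale functions are affinely dependent.

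### 2.3. Classification of the link

**Theorem 2.2.** Suppose that $p\ge3$, that (1.2) and Conditions **C1–C3** hold, and that $Y$ is not independent of $\mathbf Z$. If $e_1$ and $e_2$ are simplified, then one of the following holds.

(a) The link is affine on $I_v$ for all $v$ in a nonempty open set.

(b) On all of $I$, $g(s)=b_0+b_1\ell(b_2+b_3s)$, where $b_1b_3\neq0$ and $\ell(s)$ is one of
$$e^s,\qquad \log s,\qquad \log(1+e^s),\qquad \log(1-e^s),\qquad \log(e^s-1). \tag{2.3}$$

If $e_3$ is also simplified, then $\ell=\log$ in case (b).

For a real-analytic link, (a) means that $g$ is affine on $I$. The assumption on $\mathbf Z$ holds in every ordering as soon as $Y$ is marginally dependent on each of three covariates.

**Corollary 2.1.** The link is affine on all of $I$ in each of the following cases.

(i) The assumptions of Theorem 2.1 hold, $e_1$ is simplified, and $X_p-\mu(\mathbf V)$ is independent of $\mathbf V$ for some function $\mu$. This covers independent covariates and Gaussian covariates.

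(ii) The assumptions of Theorem 2.2 hold, and the range of $X_p$ given $\mathbf V=v$ is one fixed interval, which is either bounded or $\mathbb R$. This covers arbitrarily dependent covariates supported on a bounded box or on $\mathbb R^p$.

### 2.4. Sharpness

**Theorem 2.3.** Let $p\ge3$, let all coordinates of $\gamma_0$ be nonzero, and let $f$ be continuous and positive. Let $g_0$ be the identity or a function in (2.3). Then there is a distribution of $\mathbf X$ for which model (1.1) satisfies **C1–C3**, $Y$ is not independent of $\mathbf Z$, and every edge of the D-vine $Y-X_1-\cdots-X_p$ is simplified.

**Remark 2.2:** The two links allowed in a C-vine occur in every vine. For the affine link, take $(Y,\mathbf X)$ Gaussian. For the logarithm, take independent unit exponentials $G_0,\dots,G_{p+1}$, and set $X_j=G_j/G_0$ and $Y=\log(G_{p+1}/G_0)$. Then $Y-\log(1+\sum_jX_j)$ is independent of $\mathbf X$. The survival copula of $(Y,\mathbf X)$ is Clayton, so every vine is simplified (Stöber et al., 2013, Theorem 3.1).

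**Remark 2.3:** The dependence assumptions in Theorems 2.1 and 2.2 cannot be dropped, and (a) cannot be replaced by global linearity. Examples follow the proof of Theorem 2.3.

## 3. NICQR with a D-vine pilot

### 3.1. The estimator

Let $(Y_i,\mathbf X_i)_{i=1}^n$ be an i.i.d. sample. Fix levels $\tau_1,\dots,\tau_K\in(0,1)$, and let $\rho_\tau(y)=y\{\tau-\mathbf 1(y<0)\}$. Given a pilot $\hat Q_\tau$, NICQR is defined by
$$\hat H_k(t\mid\gamma)=\frac{\sum_i\hat Q_{\tau_k}(\mathbf X_i)\,\tilde K\{(\mathbf X_i^\top\gamma-t)/h_k\}}{\sum_i\tilde K\{(\mathbf X_i^\top\gamma-t)/h_k\}},$$
$$\hat\gamma\in\arg\min_{\|\gamma\|=1}\sum_{i=1}^n\sum_{k=1}^K\rho_{\tau_k}\{Y_i-\hat H_k(\mathbf X_i^\top\gamma\mid\gamma)\}.$$

A wrong pilot might still give the right direction. We test this for a pilot free of parametric misspecification. Let $\mathbf X$ be Gaussian, and let $U_j$ be the conditional distribution function of $X_j$ given $X_1,\dots,X_{j-1}$, evaluated at $X_j$. Put
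$$R_0=F_Y(Y),\qquad R_j=C_j(R_{j-1}\mid U_j),\quad j=1,\dots,p,$$
where $C_j$ is the true conditional distribution function of $R_{j-1}$ given $U_j$. Let $Q^*_\tau(x)$ be the value of $Y$ for which $R_p=\tau$ when $\mathbf X=x$. This is the conditional quantile of the partial vine copula of Spanhel and Kurz (2019), which is the target of stepwise nonparametric fitting.

### 3.2. Asymptotic properties

Define the variance shares
$$\pi_j=\frac{\operatorname{Var}E(S\mid X_1,\dots,X_j)-\operatorname{Var}E(S\mid X_1,\dots,X_{j-1})}{\operatorname{Var}S}.$$

**Theorem 3.1.** Let $\mathbf X\sim N(0,\Sigma)$ with $\Sigma$ positive definite, let $\|\gamma_0\|=1$, and let
$$Y=\delta g_0(S)+\varepsilon,$$
with $\varepsilon$ independent of $\mathbf X$. Suppose that Condition **C4** holds and that two of the nonzero $\pi_j$ differ. Then there is a set $\mathcal D\subset\mathbb R$, with no finite accumulation point, that has the following property. If $\delta\notin\mathcal D$ and Condition **C5** holds, then for some $c>0$,
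$$P\{\min(\|\hat\gamma-\gamma_0\|,\|\hat\gamma+\gamma_0\|)>c\}\to1 .$$

**Remark 3.1:** Condition **C5** says that the pilot converges to $Q^*$, and it allows $\hat Q=Q^*$. So the failure is not due to estimation error in the pilot. Jiang and Yu (2020) assume in their theory that the index density is bounded away from zero. Gaussian designs do not satisfy that assumption, although one is used in their simulations.

## 4. Examples

### 4.1. The sine-bump model

In Simulation example 1 of Jiang and Yu (2020), $\mathbf X$ is uniform on $[0,1]^3$ and the regression function is
$$\cos\{\omega(x_1+x_2+x_3-3/2)\},\qquad \omega=\pi/1.645 .$$
Theorem 2.1 shows that no ordering gives a simplified vine. The error is also large.

Consider any simplified vine as in Section 2.1, with uniform covariate margins and continuous positive pair-copula densities. Its conditional quantile has the form
$$\tilde Q_\tau(x)=\zeta\{\kappa(u,\tau),v\}.$$
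Here $v=(x_1,x_2)$, $u$ is the conditional rank of $x_3$ under the vine, and $\zeta$ is nondecreasing in its first argument. Hence the change in $\tilde Q_\tau$ between two ranks $u<u'$ cannot be positive at one $v$ and negative at another.

Let $u\to0$ and $u'\to1$. The change in the true quantile approaches $\Delta=\cos(\omega/2)-\cos(3\omega/2)>1.53$ near $v=(0,0)$, and it approaches $-\Delta$ near $v=(1,1)$. Therefore, at every level $\tau$,
$$\sup_x|\tilde Q_\tau(x)-Q_\tau(Y\mid x)|\ge\Delta/2>0.76 .$$
For comparison, the best constant has error below $0.99$.

### 4.2. The massive-data model

Their Simulation example 3 has $g_0(s)=\cos s+e^{-s^2}$, $t_3$ errors, $\gamma_0=(1,2)^\top/\sqrt5$, and standard normal covariates with correlation $1/2$. Condition **C4** holds. The variance shares are $(4/7,3/7)$ in one order and $(25/28,3/28)$ in the other, so Theorem 3.1 applies to both orders. We have not determined whether their particular noise level, which corresponds to $\delta=5$, belongs to $\mathcal D$.

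## 5. Conclusion

Single-index models and simplified regression vines have little in common. Under our smoothness and dependence assumptions, two edges of the vine reduce the analytic links to six, and common covariate supports leave only the affine one. In the Gaussian setting of Theorem 3.1, the resulting pilot error carries over to the estimated index.

We have classified the links but not the covariate distributions that accompany them. Our constructions use independence copulas on several edges. Vines whose last edge conditions on the response also remain to be studied.

## Appendix

Call a conditional quantile function *regular* if it and its derivative in the level are jointly continuous in the level and the conditioning value, and this derivative is positive.

**C1.** $\gamma_{0p}\ne0$. The density of $\mathbf V$ is positive on a connected open set $\mathcal V$ and zero elsewhere. The conditional quantile function of $X_p$ given $\mathbf V$ is regular.

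**C2.** $q\in C^1(I\times(0,1))$ and $q_\tau>0$. The ratio $r=q_s/q_\tau$ is continuously differentiable in $s$.

**C3.** $\gamma_{01}\ne0$. The density of $\mathbf Z$ is positive on a connected open set $\mathcal Z$ and zero elsewhere. The conditional quantile functions $\alpha(t,z)$ of $X_1$ and $\beta(m,z)$ of $X_p$ given $\mathbf Z=z$ are regular, and $\mathcal V=\{(\alpha(t,z),z):0<t<1,\ z\in\mathcal Z\}$.

**C4.** $g_0$ is nonconstant and extends to a bounded holomorphic function on a strip around the real axis. $F$ is real analytic on $\mathbb R$, and $f>0$.

**C5.** $\tilde K$ is a symmetric Lipschitz density with bounded support and $\tilde K(0)>0$. For each $k$, $h_k\to0$, $nh_k/\log n\to\infty$, and
$$n^{-1}\sum_i|\hat Q_{\tau_k}(\mathbf X_i)-Q^*_{\tau_k}(\mathbf X_i)|=o_p(1).$$

**Remark:** By Scheffé's lemma, the distributional parts of **C1** and **C3** hold if $\mathbf X$ has a continuous positive density on an open convex set and the marginal densities obtained by integration are continuous. In model (1.1), $r=g_0'(s)f(c_\tau)$. Thus **C2** holds if $g_0\in C^2$ and $f$ is continuous and positive on an open interval carrying all its mass.

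Let $\sigma(u,v)$ be the conditional quantile function of $S$ given $\mathbf V=v$. It is regular by **C1**. Call a continuous function $\varphi$ on $I$ *invariant* if $\varphi\{\sigma(u,v)\}\sigma_u(u,v)$ is free of $v$. Equivalently, a primitive $\Phi$ of $\varphi$ satisfies
$$\Phi\{\sigma(u,v)\}=a(v)+w(u)$$
for some continuous $a$ and $w$. Call $\varphi$ *effective* if, in addition, $a$ is not constant.

**Lemma 1.** An effective function has no zero, and every invariant function is a constant multiple of it.

**Proof.** Suppose that an invariant $\varphi$ vanishes at $\sigma(u_0,v_0)$. Then it vanishes on the whole interval $\sigma(u_0,\mathcal V)$. Its primitive is constant there, so $a$ is constant and $\varphi$ is not effective.

Now let $\varphi$ be effective and $\varphi_1$ invariant. Choose $c$ so that $\varphi_2=\varphi_1-c\varphi$ has a zero. By the first part, the primitive of $\varphi_2$ is constant on each interval $\sigma(u,\mathcal V)$. These intervals cover $I$, and they are nondegenerate because $\varphi$ is effective. Hence $\varphi_2=0$. ∎

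**Proof of Theorem 2.1.** Write $S=\sigma(U,\mathbf V)$ and $Y=q(S,T)$, where $U$ and $T$ are uniform and $U,T,\mathbf V$ are independent. Put
$$y_v(u,\tau)=q\{\sigma(u,v),\tau\},\qquad \kappa_v(u,\tau)=F_{Y\mid \mathbf V}\{y_v(u,\tau)\mid v\}.$$
The function $F_{Y\mid\mathbf V}(\cdot\mid v)$ is continuous and strictly increasing on the range of $y_v$. Up to a fixed reflection, the copula of $e_1$ is the law of $(\kappa_v(U,T),U)$, and $\kappa_v$ is its continuous conditional quantile function. So $e_1$ is simplified if and only if $\kappa_v$ equals one function $\kappa$ for almost all $v$.

*Necessity.* For almost all $v$, the functions $y_v$ have the same level curves as $\kappa$. By the implicit function theorem, the slope $d\tau/du$ of these curves is
$$-r\{\sigma(u,v),\tau\}\,\sigma_u(u,v).$$
This is free of $v$ almost everywhere, and hence everywhere by continuity. Thus each $r(\cdot,\tau)$ is invariant.

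Suppose that none is effective. Then each interval $\sigma(u,\mathcal V)$ is either a point or an interval on which $q_s=0$. So $y_v$ is free of $v$ and $Y$ is independent of $\mathbf V$, contrary to assumption.

Hence some $r(\cdot,\tau_0)$ is effective. Let $g'=|r(\cdot,\tau_0)|$. Lemma 1 gives $g'>0$ and (2.1). Moreover,
$$g\{\sigma(u,v)\}=a(v)+w(u),\qquad a\text{ continuous and nonconstant},\quad w'>0, \tag{A.1}$$
which gives (2.2). Uniqueness of $g$ up to an affine map follows from (2.1).

*Sufficiency.* By (2.2), $g\{\sigma(u,v)\}=a(v)+w(u)$ for almost all $v$. It suffices to show that, for these $v$ and for $\tau\le\tau'$, the sign of $y_v(u',\tau')-y_v(u,\tau)$ is free of $v$. Indeed, the ordering determines $\kappa_v$.

If $\chi$ has no zero in $[\tau,\tau']$, let $c'=1/\chi$ on a slightly larger interval. By (2.1), $q$ is constant along the level curves of $g(s)+c(\tau)$, and these curves are connected. Thus $q=G\{g(s)+c(\tau)\}$ with $G$ strictly monotone. The sign is then determined by $w(u')-w(u)+c(\tau')-c(\tau)$.

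If $\chi(\tau_1)=0$ for some $\tau_1\in[\tau,\tau']$, then $q(\cdot,\tau_1)$ is constant. The difference is then zero when $\tau=\tau'$ and positive otherwise. ∎

**Proof of Theorem 2.2.** Replace $X_1$ by $\gamma_{01}X_1$ and $X_p$ by $S-\gamma_{01}X_1$. This preserves regularity and at most reflects the copulas of $e_1,e_2,e_3$. We may therefore assume that $S=X_1+X_p$.

*Step 1: three identities.* Write $\sigma(u,t,z)$ for $\sigma\{u,(\alpha(t,z),z)\}$. For almost every $z$, the continuous conditional quantile function of the copula of $e_2$ is
$$(u,t)\mapsto F_{X_p\mid\mathbf Z}\{\sigma(u,t,z)-\alpha(t,z)\mid z\}.$$
Since $e_2$ is simplified, this is a fixed function $m(u,t)$, continuous and strictly increasing in $u$. By continuity in $z$,
$$\sigma(u,t,z)=\alpha(t,z)+\beta\{m(u,t),z\}\qquad\text{for all }z\in\mathcal Z.$$

The set $\mathcal O=\{(t,m(u,t)):0<u,t<1\}$ is open, and its sections $\mathcal O_t$ are intervals. Use $(t,m)\in\mathcal O$ as coordinates, and put $s=s(t,m,z)=\alpha(t,z)+\beta(m,z)$. Then (A.1) becomes
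$$g(s)=A(t,z)+B(t,m), \tag{A.2}$$
where $A(t,z)=a(\alpha(t,z),z)$. For each $t$, $B(t,\cdot)$ maps $\mathcal O_t$ onto the open interval $\mathcal B=w((0,1))$.

Subtract the versions of (A.2) for two values of $z$ and differentiate in $m$. This shows that
$$g'(s)\,\beta_m(m,z)\quad\text{is free of }z. \tag{A.3}$$
Take logarithms and differentiate in $t$. With $\lambda=g''/g'$, we find that
$$\lambda(s)\,\alpha_t(t,z)\quad\text{is free of }z. \tag{A.4}$$

Call $t$ *active* if $A(t,\cdot)$ is nonconstant. By (A.2), this is equivalent to $s(t,m,\cdot)$ being nonconstant for one, and then for every, $m\in\mathcal O_t$. The set of active $t$ is open. It is nonempty, since otherwise $\sigma(u,t,z)$ would be free of $z$ and $Y$ would be independent of $\mathbf Z$.

Let $J_t$ be the range of $s(t,\cdot,\cdot)$. It is an open interval, namely the union of the $I_v$ with $v=(\alpha(t,z),z)$. The $J_t$ cover $I$, and $J_{t'}$ meets $J_t$ whenever $t'$ is close to $t$.

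*Step 2: a local equation.* Fix an active $t$. Let $\Lambda=\lambda\circ g^{-1}$, and let $x_0$ be an interior point of the interval $\mathcal A=A(t,\mathcal Z)$. By (A.2) and (A.4), for each $x\in\mathcal A$ there is $\phi(x)>0$ such that
$$\Lambda(x+y)=\phi(x)\,\Lambda(x_0+y)\qquad\text{for all }y\in\mathcal B. \tag{A.5}$$
This is an equation of Pexider type (Aczél, 1966), and we solve it directly.

By (A.5), the zero set of $\Lambda(x_0+\cdot)$ is both open and closed in $\mathcal B$. If it is all of $\mathcal B$, then $\Lambda=0$ on $\mathcal A+\mathcal B=g(J_t)$.

Otherwise it is empty. The continuous function $\log|\Lambda(x_0+y)|$ then has small increments that do not depend on $y$. Its second differences vanish, so it is affine. By (A.5), $\log|\Lambda|$ is affine on each open interval $x+\mathcal B$, and hence on $g(J_t)$.

In both cases there are constants $C_t,D_t$ such that
$$\lambda=C_t\,e^{D_tg}\qquad\text{on }J_t. \tag{A.6}$$

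*Step 3: from local to global.* Let $\mathcal P$ be the set of active $t$ with $C_t\neq0$. If $\mathcal P$ is empty, then (a) holds on the open set $\{(\alpha(t,z),z):t\text{ active},\ z\in\mathcal Z\}$.

Suppose that $\mathcal P$ is nonempty. It is open, because nearby intervals $J_t$ overlap. To see that it is closed in $(0,1)$, let $t_n\in\mathcal P$ tend to $t$ and fix $m\in\mathcal O_t$. Then $m\in\mathcal O_{t_n}$ for large $n$.

If $t$ were not active, $s(t,\cdot,z)$ would be free of $z$, and so would $\beta_m(m,z)$. By (A.3), $g'$ would be constant on the nondegenerate interval $s(t_n,m,\mathcal Z)\subset J_{t_n}$. This contradicts $C_{t_n}\ne0$. So $t$ is active. Since $J_t$ meets $J_{t_n}$, we also have $C_t\ne0$.

Hence $\mathcal P=(0,1)$. By (A.6), $\Lambda$ has no zero and $\log|\Lambda|$ is locally affine on $g(I)$. Therefore
$$g''=C\,g'\,e^{Dg}\quad\text{on }I,\qquad C\ne0. \tag{A.7}$$

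*Step 4: solving (A.7).* If $D=0$, then $g'-Cg$ is constant, which gives $\ell(s)=e^s$.

If $D\neq0$, then $g'=(C/D)e^{Dg}+c$ for some constant $c$. The positive, nonconstant function $y=e^{-Dg}$ therefore satisfies
$$y'=-C-Dc\,y .$$
For $c=0$, $y$ is affine and $\ell=\log$. For $c\ne0$, $y=c_1+c_2e^{-Dcs}$ with $c_1c_2\ne0$. The constants $c_1,c_2$ cannot both be negative. The other three sign patterns give the last three functions in (2.3).

*Step 5: the edge $e_3$.* Suppose that $e_3$ is simplified. Then $F_{Y\mid\mathbf Z}(Y\mid\mathbf Z)$ is a fixed function of $F_{X_1\mid \mathbf Z}(X_1\mid\mathbf Z)$ and $F_{Y\mid\mathbf V}(Y\mid\mathbf V)=\kappa(U,T)$. Consequently the continuous function
$$(t,m,\tau)\mapsto F_{Y\mid\mathbf Z}\big[q\{s(t,m,z),\tau\}\mid z\big]$$
is the same for almost all $z$.

Hold $m$ fixed and compare the slopes of its level curves in $(t,\tau)$, as in the proof of Theorem 2.1. This shows that $\chi(\tau)g'(s)\alpha_t(t,z)$ is free of $z$. Choose $\tau$ with $\chi(\tau)\ne0$ and combine this with (A.4). For active $t$, it follows that $g''/(g')^2$ is constant on the nondegenerate interval $s(t,m,\mathcal Z)$. So $1/g'$ is affine there. Among the functions in (2.3), only the logarithm has this property. ∎

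**Proof of Corollary 2.1.** (i) Here $\sigma_u$ is free of $v$, so the constant function $1$ is invariant. By Lemma 1, it is a multiple of $g'$.

(ii) First suppose that $I_v=\mathbb R$ for all $v$. In case (a), $g$ is affine on $\mathbb R$. In case (b), (A.1) gives $g(\mathbb R)=a(v)+\mathcal B$ for all $v$, with $a$ nonconstant. This forces $g(\mathbb R)=\mathbb R$. But no function in (2.3) maps $\mathbb R$ onto $\mathbb R$.

Next suppose that $I_v=(s_0(v),s_0(v)+d)$ with $d<\infty$ and $s_0$ affine. Since $\gamma_{01}\ne0$, the range of $s_0$ is an open interval, and it equals $\{s:s\in I,\ s+d\in I\}$. By (A.1), $g(s+d)-g(s)$ equals the length of $\mathcal B$ for every such $s$. So $g'$ has period $d$ on $I$. This excludes (b), in which $g'$ is strictly monotone. In case (a), $g'$ is constant over a full period, and hence on $I$. ∎

**Proof of Theorem 2.3.** After rescaling the covariates, we may take $S=\sum_jX_j$. Let $\xi,\eta,X_2,\dots,X_{p-1}$ be independent, each with density $6(x-1)(2-x)$ on $(1,2)$. Define $X_1$, $N$ and $X^\circ$ by Table 1, and put
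$$X_p=X^\circ-X_2-\cdots-X_{p-1}.$$
Then $S=X_1+X^\circ$, and substitution gives the last column.

**Table 1.** Designs for the six links.

| $g_0(s)$ | $X_1$ | $N$ | $X^\circ$ | $g_0(S)$ |
|---|---|---|---|---|
| $s$ | $\xi+X_2$ | $\eta$ | $N$ | $X_1+\eta$ |
| $e^s$ | $\log(\xi X_2)$ | $\eta/\xi$ | $\log(1+N/X_2)$ | $e^{X_1}+\eta$ |
| $\log s$ | $\xi X_2$ | $\xi\eta$ | $NX_2$ | $\log X_1+\log(1+\eta)$ |
| $\log(1+e^s)$ | $-\log(\xi+X_2)$ | $4+\eta-\xi$ | $\log(N-X_2)$ | $X_1+\log(4+\eta)$ |
| $\log(1-e^s)$ | $-\log(\xi+X_2)$ | $\xi-\eta$ | $\log(N+X_2)$ | $X_1+\log\eta$ |
| $\log(e^s-1)$ | $-\log(\xi+X_2)$ | $\xi+\eta$ | $\log(N+X_2)$ | $X_1+\log\eta$ |

In each row, $g_0(S)=a(X_1)+b(\eta)$ with $a$ and $b$ strictly increasing. Also $X_1$ is strictly monotone in $X_2$, so $Y$ depends on $X_2$. The variables $\xi$, $\eta$ and $N$ have continuous positive densities on open intervals. The conditional laws in **C1** and **C3** are smooth monotone images of these three laws, so the conditions hold.

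An edge is simplified if, given its conditioning variables, its two variables are strictly monotone functions, with fixed directions, of a pair that is independent of the conditioning variables. We check the edges in turn.

- For $(Y,X_p;\mathbf V)$, the pair is $(b(\eta)+\varepsilon,\eta)$.
- For $(X_1,X_p;\mathbf Z)$, the pair is $(\xi,N)$.
- For $(X_i,X_p;X_{i+1},\dots,X_{p-1})$ with $i\ge2$, the pair is $(X_i,X^\circ-X_2-\cdots-X_i)$.
- Every other edge with a nonempty conditioning set carries the independence copula. Indeed, $Y$ is independent of $\mathbf Z$ given $X_1$, and each $X_j$ with $3\le j<p$ is independent of its predecessors. ∎

The same verification gives the examples announced in Remark 2.3. In each of them, $X^\circ=N$.

- With $X_1=\xi$ and $N=\eta-\xi$, every $C^2$ function $g_0$ on $(1,2)$ occurs. Here $Y$ is independent of $\mathbf V$.
- With $X_1=\xi$ and $N=g_0^{-1}(\xi+\eta)-\xi$, every $C^2$ link with $g_0'>0$ and range containing $[2,4]$ occurs. Here $Y$ depends on $X_1$ but not on $\mathbf Z$. This example also works for $p=2$.
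- Let $g_0\in C^2$ satisfy $g_0'>0$, $g_0(1)<1/2$, and $g_0(s)=s$ for $s\ge3/2$. Take $X_1=\xi+X_2(\xi-3/2)_+^2$ and $N=g_0^{-1}\{g_0(X_1)+\eta\}-X_1$. Then $N$ is a function of $(\xi,\eta)$ alone. The link satisfies (a) but is not affine on $I$.

**Proof of Theorem 3.1.** Let $H_k(t\mid\gamma)=E\{Q^*_{\tau_k}(\mathbf X)\mid\mathbf X^\top\gamma=t\}$, and define
$$L(\gamma)=\sum_kE\big[\rho_{\tau_k}\{Y-H_k(\mathbf X^\top\gamma\mid\gamma)\}-\rho_{\tau_k}(Y)\big].$$
This depends only on the line spanned by $\gamma$.

In Steps 1 and 2, we transform $\mathbf X$ by the inverse of the lower Cholesky factor of $\Sigma$ and rescale the argument of $g_0$. We may then assume that $\mathbf X\sim N(0,\mathbf I)$ and $\|\gamma_0\|=1$. Conditioning on $U_j$ becomes conditioning on $X_j$, and $\pi_j=\gamma_{0j}^2$. Put $\mu(x)=g_0(x^\top\gamma_0)$. After shifting $Y$, we may assume that $E\mu(\mathbf X)=0$.

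*Step 1: the pilot is analytic in $\delta$.* Let $\mathcal H$ consist of the real functions $\psi(e,\delta,x)$ on $\mathbb R^2\times\mathbb R^p$ with $|\psi-e|\le C|\delta|$ for some $C$, and with two further properties for each compact $\mathcal K\subset\mathbb R^2$:

- $\psi$ has a bounded holomorphic extension to a complex neighbourhood of $\mathcal K\times\mathbb R^p$ of fixed width;
- $\partial_e\psi$ has a positive lower bound on $\mathcal K\times\mathbb R^p$.

Cauchy's estimates bound each derivative uniformly on a smaller such neighbourhood. It follows that $\mathcal H$ is closed under composition in $e$.

It is also closed under inversion in $e$. The holomorphic inverse function theorem gives bounded local inverses on balls of a fixed radius centred at real points. These agree on overlaps because they agree at real points.

Finally, $\mathcal H$ is closed under the maps
$$\mathcal M_j\psi(e,\delta,x)=F^{-1}\big(E[F\{\psi(e,\delta,\mathbf X)\}\mid X_j=x_j]\big),\qquad j=0,\dots,p,$$
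where the expectation is unconditional for $j=0$. Indeed, $F$ and $F^{-1}$ extend holomorphically near compact subintervals of their domains. Averaging preserves the bounds, and $f$ is bounded above and away from zero on compact sets.

By **C4**, $\psi_{-1}=e+\delta\mu(x)$ belongs to $\mathcal H$. Define
$$\psi_j=(\mathcal M_j\psi_{j-1}^{-1})\circ\psi_{j-1},\qquad j=0,\dots,p.$$
By induction, $\psi_j\in\mathcal H$ and $F^{-1}(R_j)=\psi_j(\varepsilon,\delta,\mathbf X)$. Hence
$$Q^*_\tau(x)=\psi_p^{-1}(c_\tau,\delta,x)+\delta\mu(x).$$
So $Q^*_\tau$ and $\nabla_xQ^*_\tau$ are holomorphic in $\delta$ near each real point and are bounded there, uniformly in $x$.

At $\delta=0$, every $\psi_j$ equals $e$. The $\delta$-derivatives at zero satisfy $\dot\psi_0=\mu$ and $\dot\psi_j=\dot\psi_{j-1}-E(\dot\psi_{j-1}\mid X_j)$. Since the $X_j$ are independent, this gives
$$Q^*_\tau(x)=c_\tau+\delta\mu_+(x)+O(\delta^2),\qquad \mu_+(x)=\sum_{j=1}^pE\{\mu(\mathbf X)\mid X_j=x_j\}. \tag{A.8}$$
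The expansion is uniform in $x$ and may be differentiated in $x$.

*Step 2: $\gamma_0$ is not a critical point of $L$.* Choose $i,j$ such that $\pi_i>\pi_j>0$. Let $\gamma_\theta$ be the rotation of $\gamma_0$ in these two coordinates, with velocity $\gamma_{0j}\mathbf e_i-\gamma_{0i}\mathbf e_j$ at $\theta=0$. Let $P_\theta$ denote conditional expectation given $\mathbf X^\top\gamma_\theta$. With $\Pi_\theta=\gamma_\theta\gamma_\theta^\top$,
$$G_k(\theta,x):=P_\theta Q^*_{\tau_k}(x)=E\,Q^*_{\tau_k}\{\Pi_\theta x+(\mathbf I-\Pi_\theta)\mathbf X\}.$$
By Step 1, $\partial_\theta G_k$ is holomorphic in $\delta$ and is bounded by $C(1+\|x\|)$, locally uniformly in $\delta$. Therefore
$$\Psi(\delta):=\frac{d}{d\theta}L(\gamma_\theta)\Big|_{\theta=0}=\sum_kE\big[\{F(G_k-\delta\mu)-\tau_k\}\,\partial_\theta G_k\big]_{\theta=0}$$
is real analytic on $\mathbb R$. By (A.8),
$$\Psi(\delta)=\tfrac12\,\delta^2M'(0)\sum_kf(c_{\tau_k})+O(\delta^3),\qquad M(\theta)=E(\mu-P_\theta\mu_+)^2 .$$

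Expand $g_0=\sum_{l\ge1}b_l\mathfrak h_l$ in orthonormal Hermite polynomials. For unit vectors $u$ and $u'$, we use the classical identity
$$E\{\mathfrak h_l(\mathbf X^\top u)\mid\mathbf X^\top u'\}=(u^\top u')^l\,\mathfrak h_l(\mathbf X^\top u').$$
Applying it twice gives
$$P_\theta\mu_+=\sum_lb_l\,\nu_l(\theta)\,\mathfrak h_l(\mathbf X^\top\gamma_\theta),\qquad \nu_l(\theta)=\sum_{j'=1}^p(\gamma_{0j'}\gamma_{\theta j'})^l,$$
and therefore
$$M(\theta)=\sum_{l\ge1}b_l^2\big\{1-2(\gamma_0^\top\gamma_\theta)^l\nu_l(\theta)+\nu_l(\theta)^2\big\}.$$
We have $|\nu_l|\le1$, $|\nu_l'|\le l$ and $\sum_l l\,b_l^2=E\{g_0'(S)^2\}<\infty$. So the series may be differentiated term by term. The derivative of $\gamma_0^\top\gamma_\theta$ vanishes at zero, and we obtain
$$M'(0)=-2\gamma_{0i}\gamma_{0j}\sum_{l\ge2}l\,b_l^2\Big(1-\sum_{j'}\pi_{j'}^l\Big)\big(\pi_i^{l-1}-\pi_j^{l-1}\big).$$

Both factors in parentheses are positive. Some $b_l$ with $l\ge2$ is nonzero, because $g_0$ is bounded and nonconstant. Thus $M'(0)\ne0$, and $\Psi$ is not identically zero. Its zero set $\mathcal D$ has no finite accumulation point. For $\delta\notin\mathcal D$, there is a unit vector $\gamma_1$ with $L(\gamma_1)<L(\gamma_0)$.

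*Step 3: the sample criterion.* Return to the original coordinates. We show that
$$\sup_{\|\gamma\|=1}\frac1n\sum_i\big|\hat H_k(\mathbf X_i^\top\gamma\mid\gamma)-H_k(\mathbf X_i^\top\gamma\mid\gamma)\big|=o_p(1). \tag{A.9}$$

We first replace $\hat Q$ by $Q^*$, using a weight bound in the manner of Stone (1977). Let $w_{ij}$ be the weight of observation $j$ in $\hat H_k(\mathbf X_i^\top\gamma\mid\gamma)$. Choose $c_0,\epsilon_0>0$ such that $\tilde K\ge c_0$ on $[-\epsilon_0,\epsilon_0]$. The index values $\mathbf X_i^\top\gamma$ with $w_{ij}>0$ lie in a fixed number of intervals of length $\epsilon_0h_k$. If one of these intervals contains $n'$ index values, each corresponding denominator is at least $c_0n'$. That interval therefore contributes at most $\|\tilde K\|_\infty/c_0$ to $\sum_iw_{ij}$. So $\sum_iw_{ij}$ is bounded uniformly in $j$ and $\gamma$. By **C5**, the replacement changes (A.9) by $o_p(1)$.

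Now divide the numerator and denominator of the smoother by $nh_k$. Since $Q^*$ is bounded, Bernstein's inequality bounds the probability of any fixed deviation from the mean by $2e^{-c'nh_k}$. The Lipschitz property of $\tilde K$ reduces the supremum over $\|\gamma\|=1$ and $|t|\le R$ to a grid of mesh $h_k^3$, whose size is polynomial in $n$. Because $nh_k/\log n\to\infty$, the deviations vanish uniformly.

The means converge uniformly as well, since $H_k$ and the positive density of $\mathbf X^\top\gamma$ are continuous in $(t,\gamma)$. So the smoother converges to $H_k$ uniformly on this set. Observations with $\|\mathbf X_i\|>R$ contribute at most $2\|Q^*_{\tau_k}\|_\infty$ times their sample proportion. Letting $R\to\infty$ proves (A.9).

The check function is Lipschitz, and the integrand defining $L$ is bounded and continuous in $\gamma$. By (A.9) and the uniform law of large numbers, the sample criterion, centred by $\sum_{i,k}\rho_{\tau_k}(Y_i)$ and divided by $n$, converges uniformly in probability to $L$. Finally, $L$ is continuous and even, and $L(\gamma_1)<L(\gamma_0)$. Hence $\hat\gamma$ avoids fixed neighbourhoods of $\pm\gamma_0$ with probability tending to one. ∎

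## References

Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press, New York.

Bedford, T. and Cooke, R. M. (2002). Vines: a new graphical model for dependent random variables. *The Annals of Statistics* **30** 1031–1068.

Chang, B. and Joe, H. (2019). Prediction based on conditional distributions of vine copulas. *Computational Statistics and Data Analysis* **139** 45–63.

Christou, E. and Akritas, M. G. (2016). Single index quantile regression for heteroscedastic data. *Journal of Multivariate Analysis* **150** 169–182.

Dette, H., Van Hecke, R. and Volgushev, S. (2014). Some comments on copula-based regression. *Journal of the American Statistical Association* **109** 1319–1324.

Hobæk Haff, I., Aas, K. and Frigessi, A. (2010). On the simplified pair-copula construction: simply useful or too simplistic? *Journal of Multivariate Analysis* **101** 1296–1310.

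Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* **64** 103–137.

Jiang, R. and Yu, K. (2020). Single-index composite quantile regression for massive data. *Journal of Multivariate Analysis* **180** 104669.

Kraus, D. and Czado, C. (2017). D-vine copula based quantile regression. *Computational Statistics and Data Analysis* **110** 1–18.

Mroz, T., Fuchs, S. and Trutschnig, W. (2021). How simplifying and flexible is the simplifying assumption in pair-copula constructions: analytic answers in dimension three and a glimpse beyond. *Electronic Journal of Statistics* **15** 1951–1992.

Nagler, T. (2025). Simplified vine copula models: state of science and affairs. *arXiv:2410.16806*.

Nagler, T. and Czado, C. (2016). Evading the curse of dimensionality in nonparametric density estimation with simplified vine copulas. *Journal of Multivariate Analysis* **151** 69–89.

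Rémillard, B., Nasri, B. and Bouezmarni, T. (2017). On copula-based conditional quantile estimators. *Statistics and Probability Letters* **128** 14–20.

Spanhel, F. and Kurz, M. S. (2019). Simplified vine copula models: approximations based on the simplifying assumption. *Electronic Journal of Statistics* **13** 1254–1291.

Stöber, J., Joe, H. and Czado, C. (2013). Simplified pair copula constructions: limitations and extensions. *Journal of Multivariate Analysis* **119** 101–118.

Stone, C. J. (1977). Consistent nonparametric regression. *The Annals of Statistics* **5** 595–620.

Tepegjozova, M., Zhou, J., Claeskens, G. and Czado, C. (2022). Nonparametric C- and D-vine-based quantile regression. *Dependence Modeling* **10** 1–21.
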